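# Exact Risk-Sensitive Optimality of Symmetric Mirror Descent: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric stochastic mirror descent (SSMD) extends the LMS algorithm to general potentials and exponential-family noise. In the Gaussian model, LMS minimizes an expected exponential cost exactly, at every horizon. We ask which other instances of SSMD have this property under *some* prior, and we find all those that have it for arbitrarily small step sizes. Only three noise laws occur. Gaussian noise forces a quadratic potential, and compound Poisson–exponential noise forces the problem to split into scalar ones. Gamma noise admits a large class of coupled solutions, whose conjugate potentials are built from logarithms of polynomials of degree one along the inputs. For example, log-determinant mirror descent with rank-one inputs is exactly optimal under a Wishart prior, at a cost that does not depend on the inputs.

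## I. Introduction

Stochastic mirror descent takes gradient steps in coordinates set by a convex potential. With quadratic potential and loss it is the LMS algorithm, which exactly minimizes a risk-sensitive cost without propagating a covariance matrix or knowing the horizon [2]. Azizan and Hassibi [1] proposed an extension of this fact to general potentials and losses. In doing so they introduced symmetric SMD (SSMD), whose update is of the matching-loss type [3], and stated its risk-sensitive optimality with the proof omitted [1, Theorem 10].

This paper studies the inverse question: for which potentials, noise laws and inputs is there any prior under which SSMD is exactly optimal? We give a complete answer, in every dimension, when optimality is required for arbitrarily small step sizes. Most instances fail, including logistic and Poisson regression with any potential. However, there is a rich non-Gaussian class, tied to hyperbolic polynomials, in which the LMS property survives intact. Finite-dimensional risk-sensitive filters are known for certain bilinear and Beneš-type systems [4], [5]. To our knowledge, both the non-Gaussian optimality results below and the classification are new.

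Section II sets up the model and reviews related results. Section III states and proves the optimality theorem and the classification. Section IV treats a single step size and gives a stochastic conservation law, and Section V concludes.

## II. Background

### A. Bregman Divergence

Write $D_f(a,b)=f(a)-f(b)-\nabla f(b)^T(a-b)$. The potential $\psi$ is a convex function of Legendre type on $\mathbb R^p$, with conjugate $\phi=\psi^*$. Let $\Omega$ and $\Theta$ be the interiors of their domains. Then $\nabla\phi:\Theta\to\Omega$ inverts $\nabla\psi$, and $\phi$ is *steep*: its slope tends to infinity along any segment from a point of $\Theta$ to the boundary [6, §26].

We assume that $\phi$ is $C^2$ with $\nabla^2\phi\succ0$ on $\Theta$, and write $\phi_x=x^T\nabla\phi$ and $\phi_{xx}=x^T\nabla^2\phi\,x$. A *Laplace transform* always means that of a positive measure.

### B. Parametric Models

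Let $\mu$ be a positive measure on $\mathbb R$, not a point mass, and let $\ell(a)=\log\int e^{au}\mu(du)$. Assume that the interior $I$ of the domain of $\ell$ is nonempty. For $a\in I$, the law
$$\mu_a(du)=e^{au-\ell(a)}\mu(du)$$
has mean $\ell'(a)$ and variance $\ell''(a)>0$. For $z\in I$ and $g=u-\ell'(z)$, direct substitution gives
$$e^{D_\ell(a,z)}\mu_a(du)=e^{(a-z)g}\mu_z(du),\qquad e^{-zg}\mu_z(du)=e^{\ell^*(\ell'(z))}\mu(du).\tag{1}$$

Inputs come from a set $\mathcal X\subset\mathbb R^p\setminus\{0\}$ that spans $\mathbb R^p$, with $x^T\Omega\subset I$ for all $x\in\mathcal X$. Given the unknown weight $w$, the observations $u_i\sim\mu_{x_i^Tw}$ are independent. In the mirror variable $\xi_i=\nabla\psi(w_i)$, SSMD predicts $z_i=x_i^Tw_{i-1}$ and updates
$$\xi_i=\xi_{i-1}+\eta g_ix_i,\qquad g_i=u_i-\ell'(z_i).\tag{2}$$
Writing $u_i=\ell'(y_i)$ gives the update and the likelihood $e^{-D_\ell(x_i^Tw,y_i)}$ of [1]. Working with $u_i$ also accommodates discrete data.

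Define the *gain* of an input by
$$\rho_x(\xi)=\ell''(\phi_x(\xi))\,\phi_{xx}(\xi).$$
The Hessian of $\psi(w)-\eta\ell(x^Tw)$ is positive definite exactly where $\eta\rho_x<1$. Whenever $x$ and $\xi$ are fixed, we abbreviate
$$m=\phi_x(\xi),\qquad s=\ell'(m),\qquad \lambda(r)=\ell^*(s+r)-\ell^*(s).$$

**Lemma 1.** *Suppose $\rho_x$ equals a constant $\rho$ on $(\xi+\mathbb Rx)\cap\Theta$. Then $\xi+tx\in\Theta$ if and only if $s+\rho t\in\ell'(I)$, and for such $t$,*
$$\ell'(\phi_x(\xi+tx))=s+\rho t,\qquad \phi(\xi+tx)-\phi(\xi)=\lambda(\rho t)/\rho.\tag{3}$$
*In particular, $\phi_x$ takes every value in $I$ on this line.*

*Proof.* The derivative of $\ell'(\phi_x(\xi+tx))$ is $\rho$, and $(\ell^*)'$ inverts $\ell'$. This gives (3) inside $\Theta$. If the line left $\Theta$ while $s+\rho t\in\ell'(I)$, then $\phi_x$ would stay bounded there, contradicting steepness. ∎

### C. Three Special Losses

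For the following losses, with $k>0$, the integral $Z(n)=\int_Ie^{-nD_\ell(a,m)}\sqrt{\ell''(a)}\,da$ does not depend on $m\in I$ for any $n>0$. Let $q_{n,m}$ be the probability law obtained by normalizing the integrand.

| $\ell(a)$ | $I$ | Observation law | $q_{n,m}$ | $Z(n)$ |
|---|---|---|---|---|
| $ka^2/2$ | $\mathbb R$ | Gaussian | Gaussian | $\sqrt{2\pi/n}$ |
| $-k\log a$ | $(0,\infty)$ | $-u$ is gamma with shape $k$, rate $a$ | gamma | $\sqrt k\,\Gamma(nk)\left(\frac e{nk}\right)^{nk}$ |
| $k/a$ | $(0,\infty)$ | $-u$ is a sum of Poisson$(k/a)$ exponentials of rate $a$ | inverse Gaussian | $\sqrt{2\pi/n}$ |

We call these losses *special*. Since $D_\ell(a,m)=\ell(a)+\ell^*(s)-as$, the constancy of $Z(n)$ gives
$$\int e^{nra}q_{n,m}(da)=e^{n\lambda(r)}\qquad\text{for }s+r\in\ell'(I).\tag{4}$$
Hence $q_{n,m}$ has mean $m$. For $\epsilon=1/n<1$, put
$$K(\epsilon)=\frac{Z(n-1)}{Z(n)},\qquad\text{so that}\qquad e^{D_\ell(a,m)}q_{n,m}(da)=K(\epsilon)\,q_{n-1,m}(da).\tag{5}$$
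In all three cases $K(\epsilon)=1+\epsilon/2+o(\epsilon)$. For $n\le1$, the measure $e^{D_\ell(a,m)}q_{n,m}(da)$ has infinite mass, because $\int_I\sqrt{\ell''}=\infty$.

This triple has appeared before. The laws $q_{n,m}$ are the scalar families with exact renormalized saddlepoint approximations [7], [8]. The three observation laws are the scalar exponential families with horizon-independent minimax prediction under log loss [9]. Our identification of the loss uses the strategy of those works, namely matching the terms of an asymptotic expansion.

### D. Hyperbolic Polynomials

A homogeneous polynomial $P$ is *hyperbolic* with respect to $e$ if $P(e)>0$ and $t\mapsto P(\xi+te)$ has only real roots for every real $\xi$. Its *cone* is the component of $\{P\ne0\}$ containing $e$.

**Theorem 2.** *Let $P$ be a homogeneous polynomial in $p$ variables.*

1. *(Scott and Sokal [10, Corollary 2.3]; see [11, Theorem 4.7].) If $P>0$ on an open convex cone and $P^{-\alpha}$ is a Laplace transform there for some $\alpha>0$, then $P$ is hyperbolic and its cone contains the given one.*
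2. *(Wei [12].) If $P$ is hyperbolic and its cone contains no line, then $P^{-\alpha}$ is a Laplace transform on that cone for every $\alpha\ge4096p^2$.*

The second part is from a recent preprint. Only Corollary 5 uses Theorem 2.

## III. Main Results

### A. Risk-Sensitive Optimality of SSMD

The prior in [1] is proportional to $e^{-D_\psi(w,w_0)/\eta}dw$. We allow any base measure in place of $dw$. Thus, with $\xi=\nabla\psi(w_0)$, the priors are
$$\pi_\xi(dw)=\frac{e^{\xi^Tw/\eta}\pi(dw)}{F(\xi)},\qquad F(\xi)=\int e^{\xi^Tw/\eta}\pi(dw).$$
Here $\pi$ is any nonzero measure such that $F<\infty$ on $\Theta$ and, for each input $x$, $x^Tw\in I$ almost everywhere. It may depend on $\eta$.

A *predictor* chooses $z_i\in I$ as a measurable function of $u_1,\dots,u_{i-1}$. It may know the prior, the horizon $T$ and all the inputs. Its cost is
$$J=\mathbb E\exp\Big(\sum_{i=1}^TD_\ell(x_i^Tw,z_i)\Big).\tag{6}$$
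The expectation is over both $w$ and the observations, as in classical risk-sensitive theory [13]. The criterion in [1] is written conditionally on the observations. It cannot be minimized separately for each record, since even in the Gaussian model the best $z_1$ would then depend on $u_1$.

We call SSMD **exact at $\eta$** if there is a $\pi$ with the following property. For every $w_0\in\Omega$, every $T$ and every $x_1,\dots,x_T\in\mathcal X$, the SSMD iterates stay in $\Theta$ almost surely, and their cost is finite and minimal.

For quadratic $\ell$ and $\psi$, exactness is the LMS theorem of [2]. The following result extends it.

**Theorem 3 (Exact Optimality).** *Suppose that $\ell$ is special, that each gain $\rho_x$ is constant on $\Theta$ with $\eta\rho_x<1$, and that $F=e^{\phi/\eta}$ on $\Theta$ for some measure $\pi$. Then SSMD is exact at $\eta$. It is the almost surely unique minimizer of (6), and its cost is $\prod_{i=1}^TK(\eta\rho_{x_i})$.*

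Up to a constant factor, $F=e^{\phi/\eta}$ says that each prior has mean $w_0$. This is the usual correspondence between Bregman divergences and exponential families [14].

Some changes of the model clearly preserve exactness. We may add affine functions to $\ell$ and $\psi$, or change the signs of $a$, $u$ and the inputs together. We may also translate $a$ by $a_0$ and $w$ by $\bar w$, provided $x^T\bar w=a_0$ for all inputs.

**Theorem 4 (Classification).** *SSMD is exact along a sequence of step sizes tending to zero if and only if, up to these changes, one of the following holds.*

*(a) $\ell(a)=ka^2/2$, the potential is quadratic, and $\mathcal X$ is bounded.*

*(b) $\ell(a)=-k\log a$. There is a decomposition $\mathbb R^p=\bigoplus_bV_b$, written $\xi=\sum_b\xi^b$, such that every input lies in some $V_b$ and*
$$\phi(\xi)=-\sum_bc_b\log P_b(\xi^b),\qquad c_b>0.$$
*Each $P_b$ is a polynomial of degree one along every input in $V_b$, and some positive power of $e^\phi$ is a Laplace transform on $\Theta$.*

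*(c) $\ell(a)=k/a$. For some basis $e_1,\dots,e_p$ and constants $c_j,\tau_0>0$, we have $\psi(w)=\sum_jc_j/(e_j^Tw)$ on $\{w:e_j^Tw>0\text{ for all }j\}$, and every input is $\tau e_j$ for some $j$ and some $\tau\ge\tau_0$.*

*In each case the prior is forced: $F$ is proportional to $e^{\phi/\eta}$.*

Outside this list, the conclusion of [1, Theorem 10] fails for the criterion (6) at every sufficiently small step size, whatever the base measure. For homogeneous polynomials, the last condition in (b) becomes algebraic.

**Corollary 5 (Hyperbolic Potentials).** *Let $\ell(a)=-k\log a$ and $\phi=-\log P$ on a cone $\Theta$, where $P$ is homogeneous and has degree one along each input. Then SSMD is exact for arbitrarily small step sizes if and only if $P$ is hyperbolic with cone $\Theta$. In that case it is exact whenever $\eta<\min\{1/k,\ 1/(4096p^2)\}$.*

*Proof.* Necessity follows from Theorems 4 and 2(1), with steepness forcing $\Theta$ to be the whole cone. Conversely, the cone contains no line because $\nabla^2\phi\succ0$, and every gain equals $k$. Apply Theorems 2(2) and 3. ∎

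For example, let the weight be a positive definite $d\times d$ matrix $W$, and suppose we observe $r_i\sim\mathcal N(0,1/(v_i^TWv_i))$ for arbitrary nonzero vectors $v_i$. Then $u_i=-r_i^2/2$, $k=1/2$ and $x_i=v_iv_i^T$. With $\psi=-\log\det$ and $\eta=2/N$, SSMD reads
$$W_i^{-1}=W_{i-1}^{-1}+\frac1N\Big(r_i^2-\frac1{v_i^TW_{i-1}v_i}\Big)v_iv_i^T.$$
The determinant has degree one along rank-one matrices. For $N>d$, Theorem 3 therefore shows that this recursion is exactly optimal under the Wishart prior with $N$ degrees of freedom and mean $W_0$. Its cost is $K(1/N)^T$, regardless of $d$, $W_0$ and the $v_i$.

Case (b) also contains nonhomogeneous examples, such as $P=-\xi_1\xi_2\xi_3-1$ with coordinate inputs and $\Theta=\{\xi\in(-\infty,0)^3:P>0\}$. The binomial series writes $P^{-\alpha}$ as a positive combination of products of gamma transforms.

### B. Proof of Theorem 3

We begin with a change of measure that is valid in any model. It is the information-state device of risk-sensitive filtering [4], and plays the role of the telescoping identity in [1]. For an arbitrary predictor, define $\xi_i$ and $g_i$ by (2). By (1) and Tonelli's theorem,
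$$F(\xi_0)J=\tilde{\mathbb E}\Big[F(\xi_T)\,e^{-\sum_{i\le T}z_ig_i}\Big],\tag{7}$$
where under $\tilde{\mathbb E}$ the conditional law of $u_i$ is $\mu_{z_i}$. Here $F$ is defined on all of $\mathbb R^p$, with values in $(0,\infty]$. A single step of (7) is
$$C(\xi,z):=\int F(\xi+\eta gx)e^{-zg}\mu_z(du)=\int e^{\xi^Tw/\eta+D_\ell(x^Tw,z)}\pi(dw).$$

Now assume the hypotheses of the theorem, and set $\epsilon=\eta\rho_x$ and $n=1/\epsilon$. For $\xi\in\Theta$, comparing (3) with (4) shows that $a=x^Tw$ has law $q_{n,m}$ under $\pi_\xi$. In particular $a\in I$ almost surely. We have
$$D_\ell(a,z)=D_\ell(a,m)+D_\ell(m,z)+(\ell'(m)-\ell'(z))(a-m).$$
By (5), the first term turns $q_{n,m}$ into $q_{n-1,m}$, which has the same mean. Jensen's inequality applied to the last term then gives
$$C(\xi,z)\ge K(\epsilon)F(\xi)\,e^{D_\ell(m,z)},\qquad\text{with equality at }z=m.\tag{8}$$

A competing predictor may drive $\xi_i$ out of $\Theta$, so we also need $C(\xi,z)\ge K(\epsilon)F(\xi)$ for $\xi\notin\Theta$. We may assume $C(\xi,z)<\infty$. By Lemma 1, choose $\xi^\circ\in\Theta$ with $\phi_x(\xi^\circ)=z$. Both $C(\cdot,z)$ and $F\le C(\cdot,z)$ are finite at the ends of the segment $[\xi^\circ,\xi]$, so they are finite and continuous on it. The convex function $\log F$ has finite slopes in the interior of the segment. By steepness, that interior lies in $\Theta$, and the inequality follows by passing to the limit.

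Applying this inequality $T$ times in (7) gives $J\ge\prod_iK(\eta\rho_{x_i})$ for every predictor.

For SSMD, $s+\rho_x\eta g=(1-\epsilon)s+\epsilon u$ lies in $\ell'(I)$, because $u$ lies in its closure almost surely. By Lemma 1 the iterates stay in $\Theta$, so (8) is an equality at every step. Finally, (8) shows inductively that any predictor attaining the bound agrees with SSMD almost surely. ∎

### C. Proof of Theorem 4

In cases (a)–(c) the gains are, respectively, $k\phi_{xx}$, $k/c_b$ and $k/(\tau c_j)$. They are constant in $\xi$ and bounded in $x$. In each case $e^{\alpha\phi}$ is a Laplace transform for some $\alpha>0$; in (a) and (c) this follows from (4). By convolution, the same holds for every integer multiple $j\alpha$. Theorem 3 therefore applies with $\eta=1/(j\alpha)$ for large $j$.

For the converse, let $\eta$ range over the exact step sizes, and fix one of them, $\eta_0$. We determine the loss, then the prior, and finally the potential.

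For an input sequence $\mathbf x$, let $J_{\mathbf x}(\xi)$ be the cost of SSMD started at $\xi$, and define
$$R_{\mathbf x}=e^{-\phi/\eta}FJ_{\mathbf x}:\Theta\to(0,\infty).$$
The first lemma extracts what we need from optimality.

**Lemma 6.** *$R_{\mathbf x}$ is constant along lines in the direction of the first input $x$ of $\mathbf x$.*

*Proof.* Take the prior $\pi_{\xi+tx}$ with $t$ small. Use the first prediction given by $\ell'(z_1)=s+t/\eta$, and afterwards imitate SSMD started at $\xi$. For every record, the states $\xi_1,\dots,\xi_T$ then coincide with those of SSMD started at $\xi$. By (7), the second identity in (1), and optimality,
$$(FJ_{\mathbf x})(\xi+tx)\le e^{\lambda(t/\eta)}(FJ_{\mathbf x})(\xi).$$
Both $\lambda(t/\eta)$ and $(\phi(\xi+tx)-\phi(\xi))/\eta$ equal $mt/\eta+O(t^2)$, locally uniformly in $\xi$. Thus $\log R_{\mathbf x}(\xi+tx)-\log R_{\mathbf x}(\xi)\le O(t^2)$. Exchanging the two points bounds the absolute value, so the derivative along $x$ exists and vanishes. ∎

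Let $u\sim\mu_m$, $g=u-s$ and $X_\eta=D_\phi(\xi+\eta gx,\xi)/\eta$. Conditioning on the first step in (7) gives
$$R_{(x,\mathbf x)}(\xi)=\mathbb E\big[e^{X_\eta}R_{\mathbf x}(\xi+\eta gx)\big].\tag{9}$$
Taking $\mathbf x=(x)$ and using Lemma 6, we find that
$$H_\eta(\xi):=\mathbb Ee^{X_\eta}=R_{(x,x)}(\xi)/R_{(x)}(\xi)$$
is finite and constant along $x$. The unknown prior has dropped out of this condition.

**Lemma 7.** *Each $\rho_x$ is constant along $x$. Up to an affine term and a reflection, $\ell$ is a special loss evaluated at $a-a_0$, for some $a_0$.*

*Proof.* We first justify expanding $H_\eta$ in $\eta$. Put $f(t)=D_\phi(\xi+tx,\xi)$, so that $X_\eta=f(\eta g)/\eta$ is nondecreasing in $\eta$. The function $\Delta(t)=f(2t)/2-f(t)$ vanishes at zero, and its derivative has the sign of $t$. Fix a small $\delta>0$. If $\eta\le\eta_0/2$ and $|\eta g|>\delta$, then
$$X_{\eta_0}-X_\eta\ge X_{2\eta}-X_\eta=\Delta(\eta g)/\eta\ge c/\eta,\qquad c=\min\Delta(\pm\delta)>0.$$
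This event therefore contributes at most $H_{\eta_0}e^{-c/\eta}$ to $H_\eta$. On its complement, $X_\eta\le M\eta g^2\le M\delta|g|$, where $M$ bounds $f''$ near zero. We choose $\delta$ so that $e^{2M\delta|g|}$ is integrable.

Dominated convergence now gives $(H_\eta-1)/\eta\to\rho_x(\xi)/2$. Hence $\rho_x$ is constant along $x$, and Lemma 1 applies.

Set $\epsilon=\eta\rho_x(\xi)$, $G=g/\sqrt{\ell''(m)}$ and $\kappa_j=\ell^{(j)}(m)/\ell''(m)^{j/2}$. By (3), on $|\eta g|\le\delta$,
$$X_\eta=\frac{D_{\ell^*}(s+\epsilon g,s)}{\epsilon}=\frac\epsilon2G^2-\frac{\epsilon^2\kappa_3}6G^3+\frac{\epsilon^3(3\kappa_3^2-\kappa_4)}{24}G^4+O(\epsilon^4|G|^5).$$
On this event, the third-order Taylor remainder of $e^{X_\eta}$ is $O(\epsilon^4(1+|g|)^8e^{M\delta|g|})$, so we may integrate term by term. The moments of $G$ of orders three to six are
$$\kappa_3,\qquad \kappa_4+3,\qquad \kappa_5+10\kappa_3,\qquad \kappa_6+15\kappa_4+10\kappa_3^2+15.$$
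We obtain
$$H_\eta=1+\frac\epsilon2+\frac{3+\beta}8\epsilon^2+\frac{15+9\beta+\omega}{48}\epsilon^3+O(\epsilon^4),$$
where
$$\beta=\kappa_4-\tfrac43\kappa_3^2,\qquad \omega=\kappa_6-4\kappa_3\kappa_5-2\kappa_4^2+6\kappa_3^2\kappa_4.$$
As $m$ sweeps out $I$ along the line, $\beta$ and $\omega$ must be constant on $I$.

With $\beta$ constant, the relation $\kappa_{j+1}=(\ell'')^{-1/2}\kappa_j'+\frac j2\kappa_3\kappa_j$ gives $(\ell'')^{-1/2}\kappa_3'=\beta-\kappa_3^2/6$, and then
$$\kappa_5=\tfrac{14}3\beta\kappa_3+\tfrac{20}9\kappa_3^3,\qquad \kappa_6=\tfrac{14}3\beta^2+\tfrac{158}9\beta\kappa_3^2+\tfrac{40}9\kappa_3^4.$$
Substitution yields $\omega=\frac83\beta^2-\frac49\beta\kappa_3^2$. So either $\beta=0$ or $\kappa_3$ is constant. Since
$$\big((\ell'')^{-1/3}\big)''=-\tfrac\beta3(\ell'')^{2/3},\qquad \big((\ell'')^{-1/2}\big)'=-\tfrac{\kappa_3}2,$$
one of $(\ell'')^{-1/3}$ and $(\ell'')^{-1/2}$ is affine. Integrating gives the three special forms. Uniqueness of Laplace transforms identifies $\mu$, so $I$ is the full line or half-line. ∎

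Formulas (4) and (5) are unaffected by the shift $a_0$. We use them to recover the prior.

**Lemma 8.** *$F$ is proportional to $e^{\phi/\eta}$, and each $\rho_x$ is a constant smaller than $1/\eta_0$.*

*Proof.* Fix $x$ and $\xi$, and put $n=1/(\eta\rho_x(\xi))$. By (3) and (4), $e^{X_\eta}=\int e^{g(a-m)}q_{n,m}(da)$. Averaging over $g$ gives
$$H_\eta=\int e^{D_\ell(a,m)}q_{n,m}(da).\tag{10}$$
Finiteness forces $n>1$. In particular, $\rho_x<1/\eta_0$ everywhere.

Let $\sigma$ be the law of $a=x^Tw$ under $\pi_\xi$. Move from $\xi$ to $\xi+tx$, and put $r=\rho_x(\xi)t$. This multiplies the unnormalized prior by $e^{nra}$, adds $\lambda(r)-ra$ to the loss of the first SSMD prediction, and adds $n\lambda(r)$ to $\phi/\eta$. The constancy of $R_{(x)}$ thus reads
$$\int e^{(n-1)ra}e^{D_\ell(a,m)}\sigma(da)=J_{(x)}(\xi)\,e^{(n-1)\lambda(r)}.$$
By (4), $e^{D_\ell(a,m)}\sigma$ is proportional to $q_{n-1,m}$. By (5), $\sigma=q_{n,m}$, which has mean $m$. Hence $x^T(\eta\nabla\log F-\nabla\phi)=0$ for all inputs, and the first claim follows because the inputs span.

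Rescale $\pi$ so that $F=e^{\phi/\eta}$. Then $R_{(x)}=K(\eta\rho_x)$. For any two inputs $x,x'$, (9) gives
$$\frac{R_{(x,x')}(\xi)-R_{(x)}(\xi)}\eta=\mathbb E\Big[e^{X_\eta}\,\frac{K(\eta\rho_{x'}(\xi+\eta gx))-1}\eta\Big]\longrightarrow\frac{\rho_{x'}(\xi)}2.$$
The convergence is dominated, since $\rho_{x'}$ is bounded and $X_\eta\le X_{\eta_0}$. The left side is constant along $x$ by Lemma 6. Thus $\rho_{x'}$ is constant along a spanning set of directions, and hence on the convex set $\Theta$. ∎

It remains to find the potentials with constant gains. Note that $\phi$ is now known to be analytic. Choose a basis $e_1,\dots,e_p$ of inputs, write $\xi=\sum_j\xi_je_j$, and let $\phi_j=\phi_{e_j}$.

Suppose first that $\ell$ is quadratic. Lemma 1 gives $\Theta=\mathbb R^p$. Each $\phi_{jj}$ is constant, so $\phi$ is a polynomial. Its Hessian is positive definite with constant diagonal, hence bounded, hence constant. The bound on the gains makes $\mathcal X$ bounded. This is case (a).

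In the other two cases, choose $\bar w$ with $e_j^T\bar w=a_0$ for all $j$, and subtract $\bar w^T\xi$ from $\phi$. With $a_x=a_0-x^T\bar w$, constancy of the gain becomes
$$\phi_{xx}=v_x(\phi_x-a_x),\qquad \phi_x>a_x.\tag{11}$$
Here $v_x(t)=\rho_xt^2/k$ for the logarithmic loss and $v_x(t)=\rho_xt^3/(2k)$ for the reciprocal loss. For the basis inputs, $a_x=0$.

We use a compatibility condition familiar from the classification of diagonal exponential families [15]. Write $v_i=v_{e_i}$. Differentiating (11) gives
$$\phi_{iijj}=v_i''(\phi_i)\phi_{ij}^2+v_i'(\phi_i)v_j'(\phi_j)\phi_{ij}.$$
By symmetry in $i$ and $j$,
$$\phi_{ij}^2\,\big(v_i''(\phi_i)-v_j''(\phi_j)\big)=0.\tag{12}$$

For the logarithmic loss, (12) says that $\phi_{ij}=0$ unless $\rho_{e_i}=\rho_{e_j}$. Group the basis vectors into blocks $V_b$ by their gain, written $k/c_b$. As $\Theta$ is convex, $\phi=\sum_b\phi^b(\xi^b)$. By (11), $P_b=e^{-\phi^b/c_b}$ has zero second derivative in each coordinate. It is therefore a polynomial of degree at most one in each coordinate.

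For the reciprocal loss, suppose $\phi_{ij}\ne0$ somewhere with $i\ne j$. Then (12) makes $\phi_i$ and $\phi_j$ proportional on an open set, which contradicts $\nabla^2\phi\succ0$. So $\phi$ splits over the blocks $\mathbb Re_j$, and Lemma 1 gives the potential in (c).

We must still treat the inputs outside the basis. Suppose $x$ has nonzero components $y,y'$ in two different blocks. Both $\phi_x$ and $\phi_{xx}$ are sums over blocks, so differentiating (11) along $y$ and $y'$ gives
$$0=v_x''(\phi_x-a_x)\,\phi_{yy}\,\phi_{y'y'}.$$
All three factors are positive, a contradiction. Hence $x$ lies in a single block.

By Lemma 1, $\xi+tx\in\Theta$ for all $t\le0$, and $\phi_x(\xi+tx)\to a_x$ as $t\to-\infty$. For the reciprocal loss this forces $x=\tau e_j$ with $\tau>0$. In both cases, the explicit form of $\phi$ shows that the limit is zero. So $a_x=0$ for every input, and the translation by $\bar w$ is one of the permitted changes. The bound on the gains now gives $\tau\ge\tau_0$, which completes (c).

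Finally, for the logarithmic loss and $x\in V_b$, equation (11) reads
$$P_b\,\partial_x^2P_b=(1-c_b\rho_x/k)\,(\partial_xP_b)^2.$$
The polynomial $P_b$ has no repeated factor, since it has degree at most one in each coordinate. If the constant on the right were nonzero, $P_b$ would divide $\partial_xP_b$. That would force $\partial_xP_b=0$, contradicting $\phi_x>0$. So $\partial_x^2P_b=0$. Together with Lemma 8, this is case (b). ∎

## IV. Other Stochastic Results

Theorem 4 uses a sequence of step sizes. When the loss is finite everywhere and the mirror map is onto, a different argument needs only one step size and one prediction, provided the prior has mean $w_0$.

**Theorem 9 (A Single Step Size).** *Suppose $I=\mathbb R$, $\Theta=\mathbb R^p$, $F=e^{\phi/\eta}$, and $\eta\sup_\xi\rho_x(\xi)<1$ for each input. If SSMD has finite and minimal cost at horizon one for every $w_0$ and every input, then $\ell$ and $\psi$ are quadratic.*

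*Proof.* Fix $x$ and $\xi$, let $\sigma$ be the law of $x^Tw$ under $\pi_\xi$, and set
$$A(t)=\int e^{ta}\sigma(da),\qquad B(t)=\int e^{ta+\ell(a)}\sigma(da).$$
Under $\pi_{\xi+\eta tx}$, SSMD predicts $m(t)=A'(t)/A(t)$. A prediction $z$ with $\ell'(z)=s$ costs $e^{\ell^*(s)}B(t-s)/A(t)$.

The function $h(t)=t-\ell'(m(t))$ has derivative $1-\eta\rho_x$, so it maps $\mathbb R$ onto $\mathbb R$. Finiteness of the cost then makes $B$ finite everywhere. Thus $A$, $B$ and $e^\ell$ are entire, and $m$, $B'/B$ and $\ell'$ are meromorphic on $\mathbb C$. Minimality in $s$ gives
$$m=(B'/B)\circ h$$
on $\mathbb R$. By analytic continuation, this holds off a closed countable subset of $\mathbb C$. Off that set, $h(t)$ determines $m(t)$, and hence $t=h(t)+\ell'(m(t))$.

So $h$ is meromorphic away from the discrete set of poles of $m$, and injective off a countable set. By the open mapping theorem it is injective throughout its domain. An injective function has no isolated essential singularity, so $h$ extends across the poles of $m$, and then to infinity, as a Möbius map. It is real and finite on $\mathbb R$, so it is affine.

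Now $\ell'(m(t))=t-h(t)$ is affine and nonconstant. The same reasoning shows that $m$ is injective and therefore affine. Hence $\ell'$ is affine, and $\phi$ is quadratic along every input direction. So $\phi$ is a polynomial, and it is quadratic because a polynomial cumulant generating function has degree at most two [16]. ∎

The exact models also obey a stochastic counterpart of the deterministic conservation law of [17]. As with LMS, their exponent cannot be increased.

**Corollary 10.** *Assume the hypotheses of Theorem 3.*

1. *For every fixed $w\in\Omega$, the SSMD iterates satisfy*
$$\mathbb E_w\exp\Big(\frac{D_\psi(w,w_T)}\eta+\sum_{i=1}^TD_\ell(x_i^Tw,z_i)\Big)=e^{D_\psi(w,w_0)/\eta}\prod_{i=1}^TK(\eta\rho_{x_i}).$$
2. *If the exponent in (6) is multiplied by $\gamma>1$, and one input $x$ is repeated $T\ge1/((\gamma-1)\eta\rho_x)$ times, then every predictor has infinite cost.*

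*Proof.* We have $D_\psi(w,w_i)=\psi(w)+\phi(\xi_i)-\xi_i^Tw$. By (1), each step multiplies the exponential in part 1 by a factor with conditional mean $H_\eta$. This equals $K(\eta\rho_{x_i})$ by (10) and (5).

For part 2, fix the record and integrate over $a=x^Tw$ first. With $n=1/(\eta\rho_x)$, the integrand is a positive multiple of $e^{((\gamma-1)T-n)\ell(a)+ba}\sqrt{\ell''(a)}$ for some real $b$. The coefficient of $\ell$ is nonnegative, so the integral diverges for each special loss. ∎

## V. Conclusion

We determined all instances of SSMD that are exactly risk-sensitive optimal for arbitrarily small step sizes. Apart from LMS and one family of decoupled scalar problems, they are the gamma models whose conjugate potentials are built from polynomials of degree one along the inputs. These include log-determinant learning of a precision matrix and the barriers of hyperbolic cones with rank-one inputs. Theorem 9 treats a single step size only on unbounded domains and for priors with mean $w_0$. We have not determined whether exactness at one step size forces the same list in general, and the case of vector observations also remains open.
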